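# Cognitive Radio over Heavily Loaded M/G/1 Channels: The Log-Squared Cost of Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tadayon and Aïssa model each primary channel of a cognitive radio network (CRN) as a queue and account for sensing by a periodic overhead. We determine how far periodic sensing can be improved when the primary traffic is heavy. Consider $N$ independent M/G/1 channels of load $1-\varepsilon$, whose packet length has a fixed law with mean one and finite second moment $\sigma^2$. The secondary users make, on average, $R$ error-free busy/idle probes per unit time, and leave a channel as soon as its owner returns. Periodic sensing spends at least $1/\varepsilon$ probes per idle period found. We prove that, as $\varepsilon\to0$, the least possible cost is asymptotic to $\Gamma=\frac{4}{\pi\sigma^2}\ln^2\frac1\varepsilon$. More generally, the secondary capacity $\Theta$ satisfies $1/\Theta\sim1/(N\varepsilon)+\Gamma/R$, uniformly in $N$ and $R$. The converse covers all adaptive policies, and an explicit strategy attains it. Lastly, we find the heavy-traffic capacity of a single radio up to constant factors, when a probe lasts no longer than a mean packet.

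**Index Terms**—Multi-Channel Cognitive Radio Networks, Spectrum Sensing, M/G/1, Heavy Traffic, Achievable Region.

## I. Introduction

A secondary user (SU) can exploit only the spectrum opportunities that it finds. When the primary users (PUs) are busy most of the time, finding them can limit the whole network.

Tadayon and Aïssa [1] represent the PUs of each channel by a queue, arguing that two-state ON/OFF sources miss important features of real traffic. Their stability condition offers the SUs all the capacity that the PUs leave, less the time taken by sensing every channel periodically [1, Sec. VI-A]. This treatment makes no use of the queue model. Yet a queue has memory. One that was recently empty is probably still short, whatever its load. We ask how much sensing this memory can save.

We work in the original model of [1, Fig. 1a], with one queue per channel, and allow any packet length law of finite variance. The channels have a common load $1-\varepsilon$. As in the basic model of [1], sensing is error-free and preemption by a PU is immediate. With $N$ channels and $R$ probes per mean packet length, we show that the largest secondary throughput satisfies

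$$\frac1\Theta\sim\frac1{N\varepsilon}+\frac{\Gamma}{R},\qquad \Gamma=\frac{4}{\pi\sigma^2}\ln^2\frac1\varepsilon,\qquad \varepsilon\to0. \tag{1}$$

For the exponential packets of [1], $\Gamma=\frac2\pi\ln^2\frac1\varepsilon$.

Law (1) answers a synthesis question of the kind posed in [1]. To use a fixed fraction $\varphi\in(0,1)$ of the idle time, the least sensing rate is asymptotic to $\frac{\varphi}{1-\varphi}N\varepsilon\Gamma$. Periodic sensing needs at least $\varphi(1-\varepsilon)N$. The saving is a factor of order $1/(\varepsilon\ln^2\frac1\varepsilon)$, and no policy saves more. The saving is due to the queue model. With exponential ON/OFF sources having the same mean busy and idle periods, every policy pays at least $1/\varepsilon$ probes per opportunity.

Section II reviews related work. Section III develops the model and states the main results. The lower bound is proved in Section IV, and the matching strategy is built in Section V. Section VI treats a single radio and false alarms.

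## II. Literature Review

For slotted, identical, positively correlated two-state Markov channels, Ahmad *et al.* [2] prove that myopic sensing, which visits the channels in round-robin order, is optimal. In that model a busy observation erases all earlier information about a channel. For a queue it does not.

For unslotted channels with alternating busy and idle periods, Kim and Shin [3] optimize one sensing period per channel. They also assume that the return of a PU is noticed at once. Mehanna, Sultan and El Gamal [4] use two periods, chosen according to the last sensing result. The closest work in spirit is that of Zhang and Shin [5]. They observe that an SU may gain by waiting for a returning PU to leave, and they propose adaptive sensing of busy channels. Senthilmurugan and Venkatesh [6] optimize sensing intervals for heavy-tailed idle periods, in order to detect the return of the PU. We know of no earlier result that gives the optimal sensing cost for heavily loaded queues, even in order of magnitude.

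In reliability theory, Barlow, Hunter and Proschan [7] and Keller [8] schedule inspections of a unit that fails at a random time. Keller's rule, which inspects at a rate proportional to the square root of the hazard rate, suggests the shape of our strategy. A failure, however, stays until it is found. An idle period can end unnoticed, after which the SU no longer knows when the current busy period began. Controlling these hidden restarts under an arbitrary schedule is the main difficulty in our lower bound. We use the Harris–FKG inequality [9] for this. The passage from one channel to many is a Lagrangian argument in the manner of Whittle [10].

## III. Model Development

### A. Channels, Probes and Capacity

Each of $N$ independent channels is an M/G/1 queue with arrival rate $\rho=1-\varepsilon$. The packet length $X>0$ has a fixed law $G$, with $\mathbb EX=1$ and $\mathbb EX^2=\sigma^2<\infty$. The SUs do not affect these queues. A busy period $B$ has mean $1/\varepsilon$, and an idle period is exponential with rate $\rho$. Busy periods therefore begin at long-run rate $\rho\varepsilon$. Every channel begins a busy period at time $0$.

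A *probe* reveals whether one channel is idle at that instant. A probe that finds an idle channel not already in use is a *discovery*. The SUs, which always have data, then use that channel until the next primary arrival *evicts* them.

A policy chooses its probes using randomization, past probe results and past eviction times. It makes finitely many probes in any bounded interval. Its probe rate and its throughput are the upper limits, as $t\to\infty$, of the expected number of probes and the expected channel time used in $[0,t]$, divided by $t$. Each discovery yields a mean time $1/\rho$, so the throughput is the discovery rate divided by $\rho$.

The capacity $\Theta(N,R)$ is the supremum of the throughput over policies with probe rate at most $R$. Put

$$L=\ln\frac1\varepsilon,\qquad \kappa=\frac1\sigma\sqrt{\frac2\pi},\qquad \Gamma=2\kappa^2L^2 .$$

**Theorem 1.** *As $\varepsilon\to0$ with $G$ fixed, uniformly in $N\ge1$ and $R>0$,*

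$$\Theta(N,R)\left(\frac1{N\varepsilon}+\frac\Gamma R\right)\to1 .$$

### B. Searches

A *search* on a channel starts at an eviction, or at time $0$, and ends at the next discovery. We call the time since its start the *age*. A *schedule* is an infinite, locally finite set $A$ of ages at which to probe. With $V$ denoting the primary workload, the search ends at age

$$T=\inf\{a\in A:V(a)=0\}.$$

Let $C$ be the expected number of probes in the search. Let $y(t)$ be the expected number of busy periods that begin in $[0,t]$ and before $T$, including the first one, and let $y=y(\infty)$. If the schedule is used repeatedly, it discovers a fraction $1/y$ of all idle periods. Since arrivals are Poisson,

$$y(t)=1+\rho\,\mathbb EI(t\wedge T),\qquad I(t)=\int_0^t\mathbf 1\{V(s)=0\}\,ds. \tag{2}$$

Theorem 1 rests on the achievable region of the pair $(C,y)$.

**Theorem 2.** *Let $\varepsilon\to0$ with $G$ fixed.*

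*(i) Uniformly over all schedules, deterministic or random and independent of the queue,*

$$\frac\Gamma C+\frac1y\le1+o(1). \tag{3}$$

*(ii) For each fixed $\varphi\in(0,1)$, there are random schedules with $y\to1/\varphi$ and $C/\Gamma\to1/(1-\varphi)$.*

In particular, the least value of $C$ is asymptotic to $\Gamma$.

We will also use *recovery*, which means probing a channel at the epochs of a rate-one Poisson process, from a given time $t$ until a discovery. The current busy period has mean residual length $\mathbb EV(t)/\varepsilon$, which is bounded in $t$. Each later idle period is discovered with probability $1/(1+\rho)$. Hence the expected duration of a recovery, and its expected numbers of probes and busy periods, are bounded uniformly in $t$.

### C. Periodic Sensing and ON/OFF Sources

**Proposition 1.** *With probe rate at most $R$, the throughput is at most $\varepsilon R/\rho$ in each of these cases:*

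*(a) the probe times are independent of the primary traffic, as in [1, Sec. VI-A];*

*(b) all searches on a channel use one schedule $\{d,2d,\dots\}$;*

*(c) the policy is arbitrary, but the busy periods are replaced by exponential ones of the same mean.*

*Proof.* In (a), a probe at time $t$ finds the channel idle with probability $\mathbb P(V(t)=0)\to\varepsilon$.

In (b), the chain $V(nd)$ has stationary mass $\varepsilon$ at $0$. By Kac's formula, its mean return time to $0$ is $1/\varepsilon$. Starting with a packet present can only delay the first visit, so $C\ge1/\varepsilon$.

In (c), a channel last known to be busy $s$ time units ago is idle with probability $\varepsilon(1-e^{-s})\le\varepsilon$. ∎

### D. Busy and Idle Time Estimates

The process $V(t)-I(t)+\varepsilon t$ is a martingale, since it equals $V(0)$ plus the centered input.

Let $\pi_0(t)$ be the probability that a queue started empty is idle at time $t$. This function is nonincreasing, because such a workload is stochastically increasing in $t$. For that queue, $I(t)$ is the running maximum of elapsed time minus input. Doob's inequality gives

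$$\int_0^t\pi_0(s)\,ds\le\varepsilon t+2\sigma\sqrt t,\qquad \pi_0(t)\le\varepsilon+\frac{2\sigma}{\sqrt t}. \tag{4}$$

**Lemma 1.** *There is $h>0$, depending only on $G$, such that, as $t\to\infty$ and $\varepsilon^2t\to0$,*

$$\mathbb P(t<B\le t+h)\ge(1-o(1))\frac{\kappa h}{2t^{3/2}},\qquad \mathbb P(B>t)\ge(1-o(1))\frac\kappa{\sqrt t}. \tag{5}$$

*Moreover, as $t\to\infty$, uniformly in $\varepsilon$,*

$$\mathbb P(B>t)\le(1+o(1))\,\kappa/\sqrt t. \tag{6}$$

*Proof.* The busy period has the law [11]

$$\mathbb P(B\in ds)=\frac1{\rho s}\sum_{n\ge1}e^{-\rho s}\frac{(\rho s)^n}{n!}\,G^{*n}(ds).$$

Let $n=t+x\sqrt t$ with $x$ bounded, and let $s\in(t,t+h]$. By Stirling's formula, the Poisson weight is asymptotic to $e^{-x^2/2}/\sqrt{2\pi t}$.

Suppose $v=\sigma^2-1>0$. Take $h$ to be the maximal span if $G$ is supported on a shifted lattice, and $h=1$ otherwise. The local limit theorem ([12, Sec. XV.5], [13]) gives

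$$G^{*n}((t,t+h])\sim h\,e^{-x^2/(2v)}/\sqrt{2\pi vt},$$

uniformly for bounded $x$. Sum over $|x|\le x_0$ and let $x_0\to\infty$. The result is $h\,t^{-3/2}/\sqrt{2\pi(1+v)}$, which is the first bound in (5). If $v=0$, take $h=1$ and the single term $n=\lfloor t\rfloor+1$. Summing the first bound over $(t,x_0t]$ and letting $x_0\to\infty$ gives the second.

The busy period is stochastically increasing in $\rho$, so it suffices to prove (6) at $\rho=1$. There the Laplace transforms satisfy $\hat B(s)=\hat G(s+1-\hat B(s))$. Expanding $\hat G$ to second order gives $1-\hat B(s)\sim\sqrt{2s}/\sigma$. Karamata's Tauberian theorem [12, Sec. XIII.5] then yields $\mathbb P(B>t)\sim\kappa/\sqrt t$. ∎

## IV. Network Synthesis: The Lower Bound

### A. Missed Idle Time

Poisson probes of rate $r$ let a mean idle time $1/r$ pass before a discovery. The next lemma shows that no sparse, randomly placed pattern does appreciably better. It is stated for the workload of an undiscovered queue, which the martingale will later convert into missed idle time.

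**Lemma 2.** *For every $\delta\in(0,1)$ there is $M>0$ with the following property. Let the queue start empty. Let $\mathcal A$ be a random finite subset of $[M,w]$, independent of the queue, whose mean measure is at most $r$ times Lebesgue measure. If*

$$r\to0,\qquad r\sqrt w\to\infty,\qquad \varepsilon rw\to0,$$

*then eventually, for all such $\mathcal A$,*

$$\mathbb E\big[V(w);\ V(a)>0\text{ for all }a\in\mathcal A\big]\ge\frac{1-\delta}r. \tag{7}$$

*Proof.* The hypotheses imply $w\to\infty$ and $\varepsilon\sqrt w\to0$. For an initial workload $x$, define

$$q(x)=\mathbb P_x(V(M)=0),\qquad f(x)=\mathbb E_xV(M).$$

The function $q$ is nonincreasing and vanishes for $x>M$, and $f(x)\le x+M$. By (4), we can fix $M$ so that $1-q\ge e^{-(1+\delta)q}$ for all small $\varepsilon$.

*Softening the probes.* Call a functional of the marked arrival process increasing if adding an arrival cannot decrease it. The Harris–FKG inequality states that two square-integrable increasing functionals of a Poisson process are nonnegatively correlated [9, Thm. 20.4]. Apply it conditionally on the arrivals up to time $a-M$. For any such functional $F\ge0$, it gives

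$$\mathbb E\big[F\,\mathbf 1\{V(a)>0\}\big]\ge\mathbb E\big[F\,(1-q(V(a-M)))\big].$$

The new factor is again nonnegative and increasing. For a fixed $\mathcal A$, we may therefore replace the indicators in (7) one at a time.

Next apply Jensen's inequality over $\mathcal A$, with the queue fixed. Put

$$r'=(1+\delta)r,\qquad t=w-M,\qquad \Lambda(s)=\int_0^sq(V(u))\,du.$$

The left side of (7) is then at least

$$\mathbb E\big[V(w)e^{-r'\Lambda(t)}\big]=\mathbb E\big[f(V(t))e^{-r'\Lambda(t)}\big].$$

*Evaluating the bound.* Conditioning the increments of $V(s+M)-I(s+M)+\varepsilon s$ shows that $f(V(s))-\Lambda(s)+\varepsilon s$ is a martingale. Since $f\le2M$ wherever $q>0$, the product rule gives

$$\begin{aligned}
\mathbb E\big[f(V(t))e^{-r'\Lambda(t)}\big]
&=f(0)+\mathbb E\int_0^te^{-r'\Lambda(s)}\big[q(V(s))\big(1-r'f(V(s))\big)-\varepsilon\big]ds\\
&\ge(1-2Mr')\frac{1-\mathbb Ee^{-r'\Lambda(t)}}{r'}-\varepsilon w .
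\end{aligned}$$

As $1/(1+\delta)>1-\delta$, it remains to show that $r\Lambda(t)\to\infty$ in probability.

Let $\xi(s)=\mathbf 1\{V(s+M)=0\}-q(V(s))$. These variables are centered and are uncorrelated at distance $M$ or more. Also $\mathbb E\xi(s)^2\le\pi_0(s+M)$. By (4),

$$\mathbb E\big(I(w)-I(M)-\Lambda(t)\big)^2=\mathbb E\Big(\int_0^t\xi(s)\,ds\Big)^2\le2M\int_0^w\pi_0(s)\,ds=O(\sqrt w).$$

By Donsker's theorem, $I(w)/\sqrt w$ converges in law to the maximum on $[0,1]$ of a Brownian motion of variance $\sigma^2$. Hence so does $\Lambda(t)/\sqrt w$. The limit is almost surely positive and $r\sqrt w\to\infty$, which completes the proof. ∎

### B. Achievable Region of a Search

*Proof of Theorem 2(i).* First let $A$ be deterministic. If $C>L^3$, then (3) follows from $y\ge1$. So assume $C\le L^3$.

Fix $\delta\in(0,1/20)$, and take $M$ from Lemma 2. All estimates below hold for sufficiently small $\varepsilon$, with constants depending only on $G$ and $\delta$.

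Put $t_j=\varepsilon^{-\delta}(1+\delta)^j$, and let $J$ be the largest index with $t_J\le\varepsilon^{-2+\delta}$. Then $J\ge2(1-\delta)L/\delta-1$. For $0\le j<J$, *window $j$* is $(t_j,t_{j+1}]$. Define

$$n_j=|A\cap(t_j,t_{j+1}]|,\qquad k_j=\max\{n_j/\sqrt{t_j},\ \sqrt L\},\qquad y_j=y(t_j).$$

*Step 1: the cost of a window.* Suppose that a busy period begins by $t_j$, before $T$, and lasts beyond $t_{j+1}$. Then all $n_j$ probes of the window are made. At most one busy period can do this, and each busy period is independent of the history before it. By (5), the event has probability

$$\int_{[0,t_j]}\mathbb P(B>t_{j+1}-u)\,y(du)\ge(1-\delta)\kappa y_j/\sqrt{t_j}.$$

Consequently,

$$C\ge(1-\delta)\kappa\sum_{j<J}y_jn_j/\sqrt{t_j}. \tag{8}$$

In particular, $k_j=O(L^3)$.

*Step 2: returns to the idle state are spread over the window.* Fix $j$, and write $t=t_j$ and $w=\delta^2t$. Form the cells

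$$Q_i=(t+w+(i-1)h,\ t+w+ih],\qquad 1\le i\le m+1,$$

where $m$ is the largest integer with $2w+(m+1)h\le\delta t$. Let $\zeta$ be the first idle instant at or after $t$, and let $E_i=\{T>t,\ \zeta\in Q_i\}$. These events are disjoint. By (5),

$$\mathbb P(E_i)=\int_{[0,t]}\mathbb P(u+B\in Q_i)\,y(du)\ge p:=(1-2\delta)\frac{\kappa h\,y_j}{2t^{3/2}}. \tag{9}$$

*Step 3: $y_j=O(L^3)$.* Thin $E_1,\dots,E_m$ with independent coins so that each has probability exactly $p$, and let $E$ be the union of the thinned events. The queue restarts empty at $\zeta$, and $\pi_0$ is nonincreasing. Thus, for every $a>t$, (4) gives

$$\mathbb P(V(a)=0\mid E)\le\frac1m\Big(2+\frac1h\int_0^{mh}\pi_0(s)\,ds\Big)=O(t^{-1/2}).$$

By the union bound, there is a constant $c>0$ such that, given $E$, the first $\lfloor c\sqrt t\rfloor$ points of $A$ after $t$ all find the channel busy with probability at least $1/2$. Hence

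$$C\ge mp\lfloor c\sqrt t\rfloor/2.$$

The right side is at least a positive constant times $y_j$, so $y_j=O(L^3)$.

*Step 4: the growth of $y$.* Call $s\in Q_2\cup\dots\cup Q_{m+1}$ *clear* if $A\cap[s-2h,s+M]=\emptyset$. Since $n_j=O(L^3\sqrt t)=o(t)$, the set $\Omega$ of clear points has measure

$$|\Omega|\ge mh-(2h+M)n_j\ge\omega:=(1-3\delta)\delta t.$$

For $s\in\Omega$ and a queue $\tilde V$ started empty, put

$$H(s)=\mathbb E\big[\tilde V(w);\ \tilde V(a-s)>0\text{ for all }a\in A\cap[s,s+w]\big].$$

Take a clear $s\in Q_{i+1}$. On $E_i$ there is no probe in $[\zeta,s]$, so $T>s$. After time $s$, the workload dominates that of a queue started empty at $s$ with the same arrivals. Apply optional stopping to $V(u)-I(u)+\varepsilon u$ between $\zeta$ and $(s+w)\wedge T$. Since $s+w\le t_{j+1}$, we obtain

$$\mathbb E\big[I(t_{j+1}\wedge T)-I(\zeta)\mid E_i\big]\ge\mathbb E\big[V(s+w);\ T>s+w\mid E_i\big]\ge H(s).$$

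Integrate over the clear points of $Q_{i+1}$ and sum over $i\le m$. By (2) and (9),

$$y_{j+1}-y_j\ge\frac{\rho p}h\int_\Omega H(s)\,ds.$$

Now let $s$ be uniform on $\Omega$. The set $(A-s)\cap[0,w]$ lies in $[M,w]$. Its mean measure has density at most $n_j/|\Omega|$, which is at most $r:=k_j\sqrt t/\omega$. Moreover,

$$r=O(L^3\varepsilon^{\delta/2}),\qquad r\sqrt w\ge\sqrt L,\qquad \varepsilon rw=O(L^3\varepsilon^{\delta/2}).$$

Lemma 2 therefore gives $\int_\Omega H(s)\,ds\ge(1-\delta)\omega/r$. Substituting the values of $p$, $\omega$ and $r$, we get

$$y_{j+1}\ge y_j\Big(1+\frac\gamma{k_j}\Big),\qquad \gamma=(1-10\delta)\frac{\kappa\delta^2}2. \tag{10}$$

*Step 5: summing over the windows.* By (10) and Step 3, only $O(\sqrt L\ln L)$ windows have $k_j=\sqrt L$. The set $\mathcal J$ of the other windows thus has size at least $2(1-2\delta)L/\delta$. On it $k_j=n_j/\sqrt{t_j}$, so (8) gives

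$$C\ge(1-\delta)\kappa\sum_{j\in\mathcal J}y_jk_j.$$

By (10) and $k_j\ge\sqrt L$,

$$1-\frac1y\ge\sum_{j\in\mathcal J}\Big(\frac1{y_j}-\frac1{y_{j+1}}\Big)\ge(1-\delta)\gamma\sum_{j\in\mathcal J}\frac1{y_jk_j}.$$

Multiplying the two bounds and using the Cauchy–Schwarz inequality,

$$C\Big(1-\frac1y\Big)\ge(1-\delta)^2\kappa\gamma|\mathcal J|^2\ge(1-16\delta)\Gamma.$$

Since $\delta$ is arbitrarily small, (3) holds for deterministic schedules.

Finally, the infimum of $(1-\psi)^2C/\Gamma+\psi^2y$ over $\psi\in(0,1)$ equals $(\Gamma/C+1/y)^{-1}$. Hence (3) is equivalent to

$$(1-\psi)^2\frac C\Gamma+\psi^2y\ge1-o(1)\quad\text{uniformly in }\psi\in(0,1). \tag{11}$$

This form is linear in $(C,y)$, so it extends to random schedules by averaging. ∎

### C. From One Search to the Network

We now prove the upper bound on $\Theta$ in Theorem 1. Run any policy of probe rate at most $R$ until time $t$, and complete the searches then in progress by recovery. The expected numbers of probes and busy periods added in this way are bounded in $t$.

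Consider one search. Condition on all the randomization, on the entire traffic of the other channels, and on the history of this channel up to the start of the search, excluding the length of the packet that starts it. Until the discovery, every answer from this channel is "busy". The search therefore follows a deterministic schedule on a fresh queue, and (11) applies.

Sum (11) over all searches begun in $[0,t]$. They are at least as numerous as the discoveries in $[0,t]$. Dividing by $t$ and letting $t\to\infty$ gives

$$(1-o(1))\rho\,\Theta(N,R)\le(1-\psi)^2\frac R\Gamma+\psi^2N\rho\varepsilon .$$

The error term does not depend on $N$, $R$ or $\psi$. Minimizing over $\psi$ yields

$$\Theta(N,R)\le(1+o(1))\Big(\frac1{N\varepsilon}+\frac\Gamma R\Big)^{-1}. \tag{12}$$

## V. Adaptive Strategy in CRNs

### A. The Schedule

Fix $\varphi\in(0,1)$ and put $K=\kappa L/(1-\varphi)$. Let $z(t)=1$ for $t\le1$, let $z(t)=\varphi$ for $t\ge\varepsilon^{-2}$, and in between let

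$$z(t)=1-(1-\varphi)\frac{\ln t}{2L}.$$

The strategy probes at the epochs of a Poisson process whose rate at age $t$ is

$$r(t)=\frac{Kz(t)}{\sqrt t}. \tag{13}$$

*Proof of Theorem 2(ii).* Fix a finite horizon $t$. Let $C(t)=\mathbb E\int_0^{t\wedge T}r(s)\,ds$ be the expected number of probes up to that age, and put

$$\chi=\frac{C(t)}{2K^2}=(1-\varphi)^2\frac{C(t)}\Gamma .$$

We first bound the busy periods in terms of the probes. The discovery has intensity $r(s)\mathbf 1\{V(s)=0\}$ up to age $T$. Also, $\int_0^Tr(s)\,ds\ge2Kz(T)\sqrt T$, because $z$ is nonincreasing. By (2),

$$\int_{[0,t]}z(u)^2\,y(du)=1+\rho\,\mathbb E\Big[\frac{z(T)^2}{r(T)};\ T\le t\Big]\le1+\chi. \tag{14}$$

We next bound the probes in terms of the busy periods. A busy period that begins at age $u$ receives on average

$$c(u)=\int_0^\infty r(u+s)\,\mathbb P(B>s)\,ds$$

probes. Let $u'=\min\{\max\{u,1\},\varepsilon^{-2}\}$, so that $z(u')=z(u)$. Split the integral into three ranges.

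- The range $s\le u'$ contributes $O(K)$. For $u\le1$, use $r(u+s)\le K/\sqrt s$. For $u>1$, use $r(u+s)\le K/\sqrt u$ and (6).
- The range $s>\varepsilon^{-2}$ contributes at most $K\varepsilon\,\mathbb EB=K$.
- On the remaining range, $r(u+s)\le r(s)$. By (6), it contributes at most

$$K\kappa\int_{u'}^{\varepsilon^{-2}}z(s)\frac{ds}s+o(KL)=K^2\big(z(u)^2-\varphi^2+o(1)\big).$$

These estimates are uniform in $u$. At most one probe of a search falls in an idle period, and $y(t)\ge1$. Integrating $c(u)$ against $y(du)$ and using (14), we get

$$2\chi\le\int_{[0,t]}\big(z(u)^2-\varphi^2+o(1)\big)\,y(du)\le1+\chi-(\varphi^2-o(1))\,y(t).$$

The error term does not depend on $t$. Letting $t\to\infty$ gives

$$(1-\varphi)^2\frac C\Gamma+\varphi^2y\le1+o(1). \tag{15}$$

Thus $(C/\Gamma,y)$ is bounded. Let $(\bar c,\bar y)$ be any limit point. By (11) and (15), the function $(1-\psi)^2\bar c+\psi^2\bar y$ attains the minimum value $1$ at $\psi=\varphi$. Its derivative vanishes there, so $(1-\varphi)\bar c=\varphi\bar y=1$. ∎

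### B. Attaining the Capacity

Use (13) in every search on every channel. By the renewal reward theorem, the throughput is $N\varepsilon/y$ and the probe rate is $\rho CN\varepsilon/y$.

Both rates can be scaled down by a common factor. To do so, alternate long active stretches with silent stretches of fixed length, each started at an eviction and followed by a recovery. The recoveries become negligible as the stretches grow. Hence, for each fixed $\varphi$,

$$\Theta(N,R)\ge\min\Big\{\frac{N\varepsilon}y,\frac R{\rho C}\Big\}\ge(1-o(1))\min\Big\{\varphi N\varepsilon,\ (1-\varphi)\frac R\Gamma\Big\}.$$

Put $\varphi^*=R/(R+N\varepsilon\Gamma)$. The last bound reads

$$\Theta(N,R)\Big(\frac1{N\varepsilon}+\frac\Gamma R\Big)\ge(1-o(1))\min\Big\{\frac\varphi{\varphi^*},\frac{1-\varphi}{1-\varphi^*}\Big\}.$$

Every sequence of parameters with $\varepsilon\to0$ has a subsequence along which $\varphi^*$ converges in $[0,1]$. Taking $\varphi$ arbitrarily close to that limit shows that the lower limit of the left side is at least $1$. Together with (12), this proves Theorem 1. ∎

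## VI. Model Refinement

### A. Sensing Length

So far only the average probe rate was constrained. Suppose now that there is one radio, which at any time either transmits on one channel, senses one channel, or rests. A probe occupies it for a time $\Delta$ and reports the state of the channel at the end of that time. Eviction is still immediate. Let $\Theta_1$ be the capacity of this radio.

**Theorem 3.** *There are $c_1,c_2,\varepsilon_0>0$, depending only on $G$, such that for all $\varepsilon\le\varepsilon_0$, $N\ge1$ and $0<\Delta\le1$,*

$$c_1\le\frac{\Theta_1}{\min\{1,\ N\varepsilon,\ 1/(\Delta L^2)\}}\le c_2 .$$

With $\Delta$ fixed and enough channels, one radio therefore transmits for a fraction of time of order $1/\ln^2(1/\varepsilon)$. By Proposition 1, periodic sensing gives $O(\varepsilon)$, however many channels there are.

*Proof.* The upper bound follows from $\Theta_1\le1$ and Theorem 1 with $R=1/\Delta$.

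For the lower bound, assume $\rho\ge1/4$ and put $\beta=2+\mathbb E\sqrt B$. Splitting $\int_0^\infty\mathbb P(B>s)s^{-1/2}ds$ at $1$ and $\varepsilon^{-2}$ shows, by (6), that $\beta=O(L)$. Use only $n$ channels, and a new rate function $r$, where

$$n=\min\Big\{N,\Big\lceil\frac1{16\varepsilon(1+4\Delta\beta^2)}\Big\rceil\Big\},\qquad \frac1{r(t)}=8+\frac{\sqrt t}{4\beta}.$$

*The policy.* Give each channel Poisson *ticks* of rate $1/8$ with independent uniform marks on $[0,1]$, all drawn in advance. A tick of a channel not in use is a *request* if its mark is at most $8r(\text{age})$. A request at time $t\ge\Delta$ is granted if there is no request and no transmission in $[t-\Delta,t)$. Its probe then occupies $[t-\Delta,t]$.

These operations never overlap. The grant can be decided at time $t-\Delta$, since no observation arrives before the next request.

*Blocking.* Fix a channel $i$. Call time $t$ *blocked* if one of the following occurs in $[t-\Delta,t)$:

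- channel $i$ has a tick;
- another of the $n$ channels is idle;
- another of the $n$ channels has a tick with mark at most $8r(\alpha)$, where $\alpha$ is the elapsed part of its current busy period.

Blocking is independent of the traffic of channel $i$. The age of a busy channel is at least $\alpha$, so the third case includes all its requests. Since $r(t)\le4\beta/\sqrt t$, a busy period contains on average at most $8\beta^2$ ticks of the third kind. The long-run blocking probability is thus at most

$$\frac\Delta8+(n-1)\varepsilon\,(1+\Delta+8\Delta\beta^2)\le\frac14 .$$

*Accounting.* Work with expectations over $[0,t]$ divided by $t$, omitting terms that vanish as $t\to\infty$. Let $\theta$ be the throughput on channel $i$, so that its discovery rate is at most $\theta$. Its idle time, of total rate $\varepsilon$, is covered by four parts.

1. The used time has rate $\theta$.
2. The unused time at ages up to $\Delta$ has rate at most $\theta$.
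3. The blocked time has rate at most $\varepsilon/4$, by independence.
4. In the remaining time, any request is granted and is a discovery. This time is therefore, in expectation, at most the sum of $1/r(T)$ over completed searches.

In each search, $\sqrt T$ is at most the sum of the square roots of the busy and idle periods that the search meets. A busy period and the following idle period contribute a mean of at most $\beta$ to this sum, and such pairs occur at rate $\rho\varepsilon$. The fourth part thus has rate at most $8\theta+\varepsilon/4$.

Altogether, $\varepsilon\le10\theta+\varepsilon/2$. Hence $\Theta_1\ge n\varepsilon/20$, which is the required bound. ∎

### B. Sensing Imperfections

Suppose that each probe of an idle channel independently reports "busy" with a fixed probability $P_f<1$. Then Theorem 1 holds with $R$ replaced by $(1-P_f)R$.

For the converse, mark each probe as faulty with probability $P_f$, and reveal the mark after the probe. This can only help the policy. The sound probes then form a policy of the original model, with probe rate at most $(1-P_f)R$. For achievability, divide all Poisson rates in Section V by $1-P_f$.

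## VII. Conclusion

For independent, identical M/G/1 primary channels with finite packet variance, we determined the heavy-traffic trade-off between sensing effort and secondary throughput. The memory of the queues lowers the cost of an opportunity from $1/\varepsilon$ probes to asymptotically $\frac4{\pi\sigma^2}\ln^2\frac1\varepsilon$, and no adaptive policy lowers it further. The results concern saturated throughput and assume immediate eviction. We give no rate of convergence, so the size of the gain at moderate loads remains open, as do the effects of misdetection and of delay constraints.

## References

[1] N. Tadayon and S. Aïssa, "Multi-channel cognitive radio networks: Modeling, analysis and synthesis," *IEEE J. Sel. Areas Commun.*, 2014, arXiv:1401.6736.

[2] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, 2009.

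[3] H. Kim and K. G. Shin, "Efficient discovery of spectrum opportunities with MAC-layer sensing in cognitive radio networks," *IEEE Trans. Mobile Comput.*, vol. 7, no. 5, 2008.

[4] O. Mehanna, A. Sultan, and H. El Gamal, "Cognitive MAC protocols for general primary network models," arXiv:0907.4031, 2009.

[5] C. Zhang and K. G. Shin, "What should secondary users do upon incumbents' return?" *IEEE J. Sel. Areas Commun.*, vol. 31, no. 3, 2013.

[6] S. Senthilmurugan and T. G. Venkatesh, "Optimal channel sensing strategy for cognitive radio networks with heavy-tailed idle times," arXiv:1607.08501, 2016.

[7] R. E. Barlow, L. C. Hunter, and F. Proschan, "Optimum checking procedures," *J. Soc. Ind. Appl. Math.*, vol. 11, no. 4, 1963.

[8] J. B. Keller, "Optimum checking schedules for systems subject to random failure," *Management Sci.*, vol. 21, no. 3, 1974.

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

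[10] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[11] L. Takács, *Introduction to the Theory of Queues*. Oxford Univ. Press, 1962.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, no. 2, 1965.
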